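\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Steering Stationary Doubly Diffusive Flows in Bounded Lipschitz Domains:
Reachable States and the Cost of Separation}
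\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which temperature and concentration fields can be sustained in a stationary doubly diffusive flow by a body force of unrestricted size, acting throughout a bounded Lipschitz domain in two or three dimensions. Suppose that the diffusion matrix is not a multiple of the identity and that the boundary data do not reduce the system to one scalar. Then the $L^2$-closure of the reachable set consists of all fields that obey the maximum principles attached to the real left eigenvectors of that matrix. Next, for a diffusion matrix $I+\eps E$ and bounded boundary data, we show that a scalar dissipation of at most $\exp(s/\eps^2)$ confines the state, as $\eps\to0$, to an explicit convex set $\cK_s$. This bound is sharp in three dimensions, and in two dimensions when the boundary values are collinear and $E$ has real eigenvalues. For example, take diffusivities $1+\eps$ and $1$ and equal boundary data ranging from $0$ to $1$. The exponent $s$ needed to hold the fluid near the values $(T,S)$ is then exactly $2\,(N^{-1}(T)-N^{-1}(S))^2$, where $N$ is the standard normal distribution function.
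\end{abstract}

\section{Introduction}

This article concerns the tracking problem
\begin{equation}\label{cost}
\min\ J(u,y,U)=\frac12\norm{y-y_d}_{0,\Omega}^2+\frac{\lambda_1}2\norm{u-u_d}_{0,\Omega}^2+\frac{\lambda_2}2\norm{U}_{0,\Omega}^2
\end{equation}
for the stationary doubly diffusive system
\begin{equation}\label{GE}
\left\{\begin{aligned}
K^{-1}u+(u\cdot\nabla)u-\Div(\nu(T)\nabla u)+\nabla\mathsf p&=F(y)+U&&\text{in }\Omega,\\
\Div u&=0&&\text{in }\Omega,\\
-\Div(D\nabla y)+(u\cdot\nabla)y&=0&&\text{in }\Omega,\\
u=0\ \text{ on }\Gamma,\qquad y=y^D\ \text{ on }\Gamma_D,\qquad \partial_ny&=0&&\text{on }\Gamma\setminus\Gamma_D.
\end{aligned}\right.
\end{equation}
Here $u$ is the velocity, $\mathsf p$ the pressure and $U$ the control. The pair $y=(T,S)^\top$ collects the temperature and the concentration. The constant $2\times2$ matrix $D$ has the two diffusivities on its diagonal and the Soret and Dufour coefficients off it.

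The control does not appear in the equation for $y$. It can only stir, and one velocity carries both $T$ and $S$. We ask which targets $y_d$ can be approached in this way, and at what price.

\subsection{Assumptions}\label{sec:ass}
The domain $\Omega\subset\R^d$, $d\in\{2,3\}$, is bounded and connected, with Lipschitz boundary $\Gamma$. The set $\Gamma_D\subset\Gamma$ is nonempty and relatively open, and may equal $\Gamma$. The datum $y^D$ is the trace of some $G\in[H^1(\Omega)]^2$, and $\Sigma\subset\R^2$ denotes its essential range on $\Gamma_D$. The functions $\nu$ and $F$ are Lipschitz, $0<\nu_1\le\nu\le\nu_2$, and $K^{-1}$ is bounded, measurable and positive definite. The matrix $D$ need not be symmetric, but $\xi\cdot D\xi\ge\alpha_2|\xi|^2$ with $\alpha_2>0$. No data are assumed small. Two further conditions are used only where they are named.
\begin{itemize}
\item[(N)] $D$ is not a multiple of the identity, $y^D$ is not constant, and $\Sigma$ does not lie on a line parallel to a real eigenvector of $D$.
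\item[(R)] For some $r\in(2,6]$ we have $G\in[W^{1,r}(\Omega)]^2$, and weak $H^1$ solutions of $-\Delta w=f_0-\Div f_1$, with $w=0$ on $\Gamma_D$ and the natural condition elsewhere, satisfy $\norm{\nabla w}_{L^r}\le C(\norm{f_0}_{L^2}+\norm{f_1}_{L^r})$.
\end{itemize}
If $\Sigma$ lies on a line parallel to an eigenvector, then $y$ stays on that line and solves a scalar equation. So (N) says that the problem is really doubly diffusive. By Gr\"oger's theorem \cite{Gr}, the estimate in (R) holds for $r$ close to $2$ if $\Gamma_D=\Gamma$, and also if $\Omega$ is a rectangle and $\Gamma_D$ consists of two opposite sides.

\subsection{Related works}
The uncontrolled system was analysed in \cite{BMR,TKM2}. Tushar, Khan and Mohan \cite{TKM} studied \eqref{cost}--\eqref{GE} with $\lambda_1=1$ and box constraints on $U$. Under smallness assumptions they derived optimality conditions and finite element error estimates, and they showed numerically that the control moves $T$ and $S$ towards linear profiles in a porous cavity. That experiment raises our question, which optimality conditions do not answer. Like Abergel and Casas \cite{AC}, we allow a control to have several states.

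For one scalar, optimal steady stirring has been studied for convection cooling \cite{HHM,WZ} and for wall-to-wall and source-to-sink transport \cite{DT,SFT}. These works optimize a single functional. Reachability has been studied in time-dependent problems, such as the Boussinesq system \cite{Ri} and transport without diffusion \cite{EIB}. We know of no earlier description of the steady reachable set for two scalars, and of no sharp bound on the cost of separating them.

Several ideas used below come from elsewhere. The convex sets in Lemma \ref{lem:MP} are the invariant regions of Chueh, Conley and Smoller \cite{CCS}. Diffusion enhanced by shear goes back to Taylor \cite{Ta}, with a homogenization theory in \cite{AM,FP}, and the lamination formula is classical \cite{Tar}. Camar-Eddine and Seppecher \cite{CS} identified the Mosco closure of scalar symmetric diffusions in three dimensions. Their result is close in spirit to Section \ref{sec:media}, but there the conductivity itself is free. Transforming conductivities by diffeomorphisms is familiar from impedance tomography \cite{GLU}. Amplifying a weak separation effect by a tapered cascade is the principle of isotope separation \cite{Co}. Convexity relative to a diffusion matrix, used in Theorem \ref{thm:lower}, is akin to the generalized convexity of \cite{CD}.

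\subsection{Main contributions and outline}
Our first result, Theorem \ref{thm:reach}, says that under (N) the maximum principle is the only obstruction to steering. A target can be approximated in $L^2$ by states of \eqref{GE} if and only if it takes its values in
\begin{equation}\label{KD}
\cK_D=\Big\{p\in\R^2:\ n\cdot p\le\sup_{q\in\Sigma}n\cdot q\ \text{ for every real eigenvector $n$ of }D^\top\Big\}.
\end{equation}
For bounded data this set is a parallelogram, a strip or the whole plane, according as $D$ has two distinct real eigenvalues, a Jordan block or non-real eigenvalues. In particular, two scalars with equal boundary data can be steered independently as soon as their diffusivities differ.

When $D=I$, the state cannot leave the closed convex hull $\cK_0$ of $\Sigma$. The reachable set is therefore discontinuous in $D$, and our second result describes the transition. Let $D=I+\eps E$, let $y^D$ be bounded, let $Z$ be a standard normal variable, and set
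\begin{equation}\label{Ks}
\cK_s=\big\{\Ex[P_s(Z)\psi(Z)]:\ \psi:\R\to\cK_0\text{ measurable}\big\},\qquad
P_s(z)=e^{\sigma zE-\sigma^2E^2/2},\quad \sigma=\sqrt{s/2}.
\end{equation}
Theorem \ref{thm:lower} shows that states with dissipation $\norm{\nabla y}_{0,\Omega}^2\le e^{s/\eps^2}$ are confined to $\cK_s$ as $\eps\to0$. Theorem \ref{thm:sharp} shows that they approximate every $\cK_s$-valued target, provided that
\begin{itemize}
\item[(S)] either $d=3$, or else $d=2$, $\Sigma$ lies on a line and $E$ has real eigenvalues.
\end{itemize}
If (R) also holds, the least control norm needed to approximate such a target closely is $\exp(\Theta(\eps^{-2}))$, unless the target is $\cK_0$-valued. We obtain the exact constant in the exponent for the dissipation, but not for $\norm U_{0,\Omega}$. The velocity is not prescribed in any of these results.

Section \ref{sec:GE} reduces the problem to the choice of $u$. Section \ref{sec:media} shows that fine stirring can imitate an arbitrary conducting medium, and Section \ref{sec:cascade} builds a medium that separates the two scalars. The theorems are proved in Sections \ref{sec:reach} and \ref{sec:cost}, and Section \ref{sec:ex} gives examples.

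\subsection{Notations}
We write $\norm{\cdot}_{k,O}$ for the norm of $H^k(O)$ and $(\cdot,\cdot)$ for the product in $L^2(\Omega)$, for scalars and vectors alike. The space $\cV$ consists of the smooth, compactly supported, divergence-free fields on $\Omega$, and $X$ is its closure in $H^1$. We set $V=\{\varphi\in[H^1(\Omega)]^2:\varphi=0\text{ on }\Gamma_D\}$, on which Poincar\'e's inequality holds. Diffeomorphisms of $\Omega$ are always smooth and equal to the identity outside a compact set. The Hessian of $\Psi$, as a bilinear form, is $\nabla^2\Psi[\cdot,\cdot]$. The constant $C$ may change from line to line.

\section{The governing equation}\label{sec:GE}

A pair $(u,y)\in X\times(G+V)$ solves \eqref{GE} with control $U\in[L^2(\Omega)]^d$ if
\begin{align}
(K^{-1}u,v)+(\nu(T)\nabla u,\nabla v)+((u\cdot\nabla)u,v)&=(F(y)+U,v)&&\forall v\in X,\label{W1}\\
(D\nabla y,\nabla\varphi)+((u\cdot\nabla)y,\varphi)&=0&&\forall\varphi\in V.\label{W2}
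\end{align}
The \emph{reachable set} $\mathcal R$ consists of all $y$ that occur in such a solution. For $u\in X$, $y\in H^1$ and $\Psi\in C^1(\R^2)$ with Lipschitz gradient, the chain rule and the density of $\cV$ give
\begin{equation}\label{chain}
((u\cdot\nabla)y,\nabla\Psi(y))=0.
\end{equation}
Hence, by the Lax--Milgram lemma, \eqref{W2} has a unique solution $y[u]\in G+V$ for each $u\in X$.

\begin{lemma}[Energy bounds]\label{lem:energy}
The following hold with constants that depend on $D$ only through $|D|$ and $\alpha_2$.
\begin{itemize}
\item[(i)] Every solution satisfies $\norm u_{1,\Omega}+\norm y_{1,\Omega}\le C(1+\norm U_{0,\Omega})$.
\item[(ii)] For $u\in\cV$, the pair $(u,y[u])$ is a solution for some $U$ with $\norm U_{0,\Omega}\le C(1+\norm u_{C^2})^2$.
\end{itemize}
\end{lemma}
\begin{proof}
As in \cite[Lemma 3.4]{TKM2}, we use a small lifting. Let $\zeta$ be a cutoff equal to $1$ near $\Gamma$. Testing \eqref{W2} with $y-\zeta G$ gives
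\[
\norm y_{1,\Omega}\le C_\zeta+C\norm{\zeta G}_{L^3}\norm u_{1,\Omega}.
\]
Testing \eqref{W1} with $u$ gives $\norm u_{1,\Omega}\le C(1+\norm y_{0,\Omega}+\norm U_{0,\Omega})$. Choosing $\zeta$ with $\norm{\zeta G}_{L^3}$ small proves (i). For (ii), take
$U=K^{-1}u+(u\cdot\nabla)u-\nu(T)\Delta u-(\nabla(\nu(T))\cdot\nabla)u-F(y)$ and use the displayed bound.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:MP}
For every $u\in X$, the field $y[u]$ takes its values in $\cK_D$ almost everywhere.
\end{lemma}
\begin{proof}
Let $D^\top n=\kappa n$ with $n\ne0$, so that $\kappa>0$. Suppose that $m=\sup_{q\in\Sigma} n\cdot q$ is finite. Test \eqref{W2} with $(n\cdot y-m)_+\,n\in V$. By \eqref{chain}, $\kappa\norm{\nabla(n\cdot y-m)_+}_{0,\Omega}^2=0$.
\end{proof}

\section{Effective media generated by stirring}\label{sec:media}

\begin{definition}[Media]
A \emph{medium} is a pair $(A,H)$ of smooth $d\times d$ matrix fields on $\Omega$, with $A$ symmetric positive definite and $H$ antisymmetric, such that $(A,H)=(MI,0)$ outside a compact set for some constant $M>0$. We set
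\[
\cB(y,\varphi)=\int_\Omega\sum_{i,j}(A_{ij}D+H_{ij}I)\,\partial_jy\cdot\partial_i\varphi,\qquad
\norm\varphi_A^2=\int_\Omega\sum_{i,j}A_{ij}\,\partial_j\varphi\cdot\partial_i\varphi .
\]
The \emph{state} of the medium is the function $Y\in G+V$ with $\cB(Y,\varphi)=0$ for all $\varphi\in V$.
\end{definition}

Diagonalizing $A$ shows that $\alpha_2\norm\varphi_A^2\le\cB(\varphi,\varphi)\le|D|\norm\varphi_A^2$. So the state exists, is unique, and is smooth in $\Omega$. We use three elementary facts.
\begin{itemize}
\item The state of $(I,H)$ is $y[u]$, where $u_j=-\sum_i\partial_iH_{ij}$ defines $u\in\cV$.
\item Multiplying $(A,H)$ by a positive constant does not change the state.
\item For a diffeomorphism $\Phi$ of $\Omega$, the function $Y\circ\Phi$ is the state of $(A',H')$, where $A'=\det\nabla\Phi\,(\nabla\Phi)^{-1}(A\circ\Phi)(\nabla\Phi)^{-\top}$ and $H'$ is defined likewise. Moreover $\norm{Y\circ\Phi}_{A'}=\norm Y_A$.
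\end{itemize}

\subsection{Realization by flows}
To bound the control in Section \ref{sec:cost}, we track families indexed by $\eps\to0$. In such a family $D$ may vary, with $|D|$ and $1/\alpha_2$ bounded. A family of numbers is \emph{tame} if it is bounded by $e^{C/\eps^2}$ for small $\eps$. A family of smooth functions is tame if each of its $C^k$ norms is tame. Families that do not depend on $\eps$ are tame.

\begin{proposition}[Realization]\label{prop:real}
Let $Y$ be the state of a medium with $A\ge I$, and let $\delta>0$. There is $u\in\cV$ with
\[
\norm{y[u]-Y}_{0,\Omega}\le\delta,\qquad \norm{\nabla y[u]}_{0,\Omega}^2\le C(1+\norm Y_A^2),
\]
where $C$ depends only on $|D|$ and $\alpha_2$. If \textup{(R)} holds, and the media form a tame family whose members are constant outside one fixed compact set, then $u$ can be chosen tame.
\end{proposition}

We first prove the lamination formula in the form we need. Fix compact sets $\cZ\subset\Omega$ with $1/\dist(\cZ,\Gamma)$ tame. A \emph{coefficient} is a tame array $\mathsf C=(\mathsf C_{ij})_{i,j\le d}$ of $2\times2$ matrix fields with
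\[
\sum_{i,j}\mathsf C_{ij}\xi_j\cdot\xi_i\ge\frac{\alpha_2}2\sum_i|\xi_i|^2,\qquad \mathsf C_{ij}=\delta_{ij}D\ \text{ outside }\cZ.
\]
Its state $Y[\mathsf C]$ is defined as for a medium. This state is tame on $\cZ$, by Caccioppoli's inequality applied to the differentiated equations. A vector used as a subscript denotes contraction, as in $\mathsf C_{nj}=\sum_in_i\mathsf C_{ij}$.

\begin{lemma}[Lamination]\label{lem:lam}
Let $\mathsf C(x,\tau)$ be a coefficient that is $1$-periodic in $\tau$ and tame in $(x,\tau)$. Suppose that it is independent of $\tau$ outside finitely many disjoint compact subsets of $\cZ$, on each of which a constant unit vector $n$ is given. Let $\langle\cdot\rangle$ be the mean in $\tau$, and define mean-zero matrices $\chi_j(x,\tau)$ and an array $\mathsf C^*$ by
\[
\mathsf C_{nj}+\mathsf C_{nn}\partial_\tau\chi_j=\langle\mathsf C_{nn}^{-1}\rangle^{-1}\langle\mathsf C_{nn}^{-1}\mathsf C_{nj}\rangle,\qquad
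\mathsf C^*_{ij}=\langle\mathsf C_{ij}+\mathsf C_{in}\partial_\tau\chi_j\rangle .
\]
Put $\mathsf C^\ell(x)=\mathsf C(x,n\cdot x/\ell)$. If $\mathsf C^*$ is a coefficient, then $\norm{Y[\mathsf C^\ell]-Y[\mathsf C^*]}_{0,\Omega}=O(\ell)$ with a tame constant.
\end{lemma}
\begin{proof}
The inverses are tame by coercivity, and $\chi_j=0$ where $\mathsf C$ does not depend on $\tau$. Let $Y=Y[\mathsf C^*]$ and $Y_\ell=Y+\ell\sum_j\chi_j\partial_jY$, evaluated at $\tau=n\cdot x/\ell$. Then
\[
\sum_j(\mathsf C^\ell_{ij}\partial_jY_\ell-\mathsf C^*_{ij}\partial_jY)=\Pi_i+O(\ell),\qquad
\Pi_i=\sum_j(\mathsf C_{ij}+\mathsf C_{in}\partial_\tau\chi_j-\mathsf C^*_{ij})\partial_jY.
\]
We have $\langle\Pi_i\rangle=0$ and $\sum_in_i\Pi_i=0$. Let $Q_i$ be the mean-zero primitive of $\Pi_i$ in $\tau$. At $\tau=n\cdot x/\ell$,
\[
\Pi_i=\sum_k\partial_k\big[\ell(n_kQ_i-n_iQ_k)(x,n\cdot x/\ell)\big]+O(\ell).
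\]
The first term is divergence free and compactly supported. So $Y_\ell\in G+V$ solves the problem for $\mathsf C^\ell$ up to a residual $O(\ell)$ in $V'$, and coercivity finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
\emph{Step 1: the boundary layer.} Replace $A$ by $I+\zeta_\eta(A-I)$, where the cutoff $\zeta_\eta$ vanishes within distance $\eta$ of $\Gamma$ and equals $1$ beyond distance $2\eta$. For small $\eta$, the state changes in $H^1$ by at most $CM\norm{\nabla Y}_{0,\{\dist(\cdot,\Gamma)<2\eta\}}$, which tends to $0$.

In the tame case, let $\zeta$ be a fixed cutoff, equal to $1$ near $\Gamma$ and supported where the media are constant. There $Y$ is harmonic. Applying (R) to $\zeta(Y-G)$ gives a tame bound for $\nabla Y$ in $L^r$ near $\Gamma$. By H\"older's inequality we can then take $1/\eta$ tame.

So we may assume that $(A,H)=(I,0)$ outside a compact set $\cZ'$ with $1/\dist(\cZ',\Gamma)$ tame. Let $\cZ$ be its closed neighbourhood of radius $\frac12\dist(\cZ',\Gamma)$. A single medium is a constant family, so it remains to treat tame families, and (R) is not needed again.

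Call a coefficient $\mathsf C$ \emph{realizable} if for each $m$ there is a tame $u\in\cV$, supported in $\cZ$, with $\norm{y[u]-Y[\mathsf C]}_{0,\Omega}\le e^{-m/\eps^2}$. By Lemma \ref{lem:lam}, $\mathsf C^*$ is realizable if $\mathsf C^\ell$ is realizable whenever $1/\ell$ is tame. By coercivity, $\mathsf C$ is realizable if for each $m$ it is uniformly within $e^{-m/\eps^2}$ of a realizable coefficient. Call $A\ge I$ \emph{good} if $\mathsf C^0_{ij}=A_{ij}D+H_{ij}I$ is realizable for every tame antisymmetric $H$ supported in $\cZ$. The identity is good.

\emph{Step 2: adding a rank-one term.} Let $A$ be good. Let $w\ge0$ be tame and supported in finitely many disjoint compact subsets of $\cZ$, on each of which a constant unit vector $e$ is given. We claim that $A+w\,e\otimes e$ is good. On each of these sets choose a unit vector $n\perp e$, and put $a_n=n\cdot An$ and $a_e=e\cdot Ae$.

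First let $\beta$ be tame and supported in the same sets. Laminate the shear flow
\[
\mathsf C^0_{ij}+\sqrt2\,\beta\cos(2\pi\tau)(e_in_j-n_ie_j)I
\]
in the direction $n$. Here $\partial_\tau\chi_j=\sqrt2\,\beta\cos(2\pi\tau)\,e_j(a_nD)^{-1}$. Therefore
\begin{equation}\label{shear}
\mathsf C^0_{ij}+\Xi\,e_ie_j,\qquad \Xi=\beta^2(a_nD)^{-1},
\end{equation}
is realizable.

Next let $\beta$ also depend on $\tau$, and laminate \eqref{shear} in the direction $e$. Now $\partial_\tau\chi_j=(\mathsf C_{ee}^{-1}\langle\mathsf C_{ee}^{-1}\rangle^{-1}-I)e_j$, and the result is
\[
\mathsf C^0_{ij}+\Xi^*e_ie_j,\qquad (a_eD+\Xi^*)^{-1}=\big\langle(a_eD+\Xi)^{-1}\big\rangle .
\]
Fix a smooth $\kappa:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With a large parameter $R$, take
\[
\beta=R\,\kappa\Big(R\big(\sin^2\tfrac{\pi\vartheta}2-\sin^2\pi\tau\big)\Big),\qquad\vartheta=\frac w{a_e+w}.
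\]
This vanishes where $w=0$. For $|\tau|\le\frac12$ we have $\beta=0$ if $|\tau|\ge\vartheta/2$. For the other $\tau$ we have $\beta=R$, except on a set of measure at most $CR^{-1/2}$. Hence
\[
\big\langle(a_eD+\Xi)^{-1}\big\rangle=(1-\vartheta)(a_eD)^{-1}+O(R^{-1/2})=\big((a_e+w)D\big)^{-1}+O(R^{-1/2})
\]
with tame constants. So $\Xi^*=wD+O(R^{-1/2})$, and the claim follows.

\emph{Step 3: general $A$.} Take a smooth partition of unity $(\phi_l)_{l\in\mathbb Z^d}$ with $\phi_l\ge0$ supported in $\rho l+[-\frac23\rho,\frac23\rho]^d$. The field $I+\sum_l\phi_l\,(A(\rho l)-I)$ is within $C\rho\norm{\nabla A}_{L^\infty}$ of $A$. Indices that are congruent modulo $2$ have disjoint supports. After diagonalizing each $A(\rho l)-I\ge0$, we obtain this field from $I$ by $d\,2^d$ applications of Step 2. It is therefore good whenever $\rho$ is small and $1/\rho$ is tame. Thus $A$ is good.

\emph{Step 4: the dissipation.} Let $u$ be supported in $\cZ$ and let $y=y[u]$. Let $\zeta$ be a tame cutoff, equal to $0$ on $\cZ$ and to $1$ near $\Gamma$. Testing the two equations with $y-\zeta^2G$ and $Y-\zeta^2G$ gives
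\[
(D\nabla y,\nabla y)-\cB(Y,Y)=(D\nabla(y-Y),\nabla(\zeta^2G)).
\]
Testing both with $\zeta^2(y-Y)$ gives $\norm{\zeta\nabla(y-Y)}_{0,\Omega}\le C\norm{\nabla\zeta}_{L^\infty}\norm{y-Y}_{0,\Omega}$. So the displayed difference is at most $1$ once $m$ is large.
\end{proof}

\subsection{Rearrangement}
We use the following classical fact (see \cite{MV}). On a connected manifold of dimension at least two, any finite list of distinct points can be sent to any other such list of the same length by a compactly supported smooth isotopy.

\begin{lemma}\label{lem:rearr}
Let $\mathcal M$ be a bounded connected open subset of $\R^d$, or the two-dimensional sphere. Let $(\mathcal M_i)$ be a finite measurable partition of $\mathcal M$, let $O_i\subset\mathcal M$ be nonempty open sets, and let $\eta>0$. Some compactly supported diffeomorphism $\Phi$, isotopic to the identity, satisfies $\sum_i|\{x\in\mathcal M_i:\Phi(x)\notin O_i\}|<\eta$.
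\end{lemma}
\begin{proof}
By the Lebesgue density and Vitali theorems, there are finitely many disjoint closed balls, each labelled by an index, such that outside a set of measure less than $\eta$ every point of $\mathcal M_i$ lies in a ball labelled $i$. Send the centres to distinct points of the corresponding $O_i$. Precede this map by strong radial contractions of the balls, supported in slightly larger disjoint balls.
\end{proof}

\begin{lemma}[Spreading of values]\label{lem:spread}
Let $Y\in[L^2(\Omega)\cap C(\Omega)]^2$. Let $y_d$ take finitely many values $p_i$, each at distance less than $\delta$ from $Y(\Omega)$. Then $\norm{Y\circ\Phi-y_d}_{0,\Omega}<2\delta|\Omega|^{1/2}$ for some diffeomorphism $\Phi$ of $\Omega$.
\end{lemma}
\begin{proof}
Choose a connected open set $\Omega'\Subset\Omega$ so large that $\norm{Y-y_d}_{0,\Omega\setminus\Omega'}$ is small and each $O_i=\{x\in\Omega':|Y(x)-p_i|<\delta\}$ is nonempty. Apply Lemma \ref{lem:rearr} in $\Omega'$. Since $Y$ is bounded on $\Omega'$, the exceptional set contributes $O(\eta^{1/2})$.
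\end{proof}

It is thus enough to build a medium whose state takes the desired values \emph{somewhere}.

\section{A separating cascade}\label{sec:cascade}

Fix a ball $B\Subset\Omega$ with boundary $\Sp$. We write as if $B$ were the unit ball, since a translation and a dilation only change constants. Let $\mathsf R_\theta$ be the rotation by the angle $\theta$, about the $x_3$-axis if $d=3$. Let $\partial_\theta$ be its generator and $\Delta_\omega$ the Laplacian on $\Sp$.

\subsection{Bringing the boundary values to the sphere}
Let $(A_0,0)$ be a medium with $A_0=I$ near $\Gamma$. Let $h$ minimize $\int_{\Omega\setminus\overline B}\sum_{i,j}(A_0)_{ij}\partial_jh\cdot\partial_ih$ subject to $h=y^D$ on $\Gamma_D$. Then $h$ is smooth up to $\Sp$. We call $f=h|_\Sp$ a \emph{feed}.

\begin{lemma}[Feeds]\label{lem:feed}
Given finitely many points of $\Sigma$ and $\delta>0$, some feed comes within $\delta$ of each of them. If $f$ is a feed and $\rho$ is a diffeomorphism of $\Sp$ isotopic to the identity, then $f\circ\rho$ is a feed.
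\end{lemma}
\begin{proof}
The map $\rho$ extends to a diffeomorphism of $\Omega$ that preserves $B$. A change of variables gives the second assertion.

Let $q$ be one of the given points. The part of $\Gamma_D$ where $|y^D-q|<\delta/2$ has positive measure. In a chart where $\Gamma$ is a Lipschitz graph, we therefore find vertical segments in $\Omega$, of common length $\ell$, that start in this part and have a cross-section of measure $m>0$.

By Lemma \ref{lem:rearr} there is $\Phi$ such that $B'=\Phi^{-1}(B)$ satisfies $|\Omega\setminus B'|<\eta$. Let $h'$ minimize the Dirichlet integral on $\Omega\setminus\overline{B'}$ subject to $h'=y^D$ on $\Gamma_D$. Its Dirichlet integral is at most $\norm{\nabla G}_{0,\Omega}^2$. If $\eta<m\ell/2$, the segments that meet $\overline{B'}$ have a cross-section of measure at least $m/2$. Integrate $\nabla h'$ along them up to their first point on $\partial B'$. At one of these points,
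\[
|h'-q|\le\delta/2+2m^{-1}\eta^{1/2}\norm{\nabla G}_{0,\Omega}.
\]
For small $\eta$ this is less than $\delta$ for each of the given points $q$. The trace of $h=h'\circ\Phi^{-1}$ is the required feed.
\end{proof}

\subsection{The tapered vortex}
The space $L^2(\Sp)$ has an orthonormal basis of joint eigenfunctions, on which $-\Delta_\omega=\lambda$ and $\partial_\theta=ik$ with integers $k^2\le\lambda$. For $a\ge0$ and $b\in\R$, define the matrix multipliers
\begin{equation}\label{Lam}
\Lambda=\big((\tfrac14+a\lambda)I+ibkD^{-1}\big)^{1/2}-\tfrac12I,\qquad \cJ=ibkI-D\Lambda .
\end{equation}
The principal root exists because the eigenvalues of $D^{-1}$ have positive real part. These multipliers preserve real functions. Cauchy's formula on a contour in the right half-plane around the spectrum of $D^{-1}$ gives
\begin{equation}\label{crude}
|e^{-t\Lambda}|\le Ce^{t/2},\qquad|\Lambda|\le C(1+\sqrt\lambda)\qquad(t\ge0),
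\end{equation}
uniformly for bounded $a$ and $b$. Since $\Lambda^2+\Lambda=a\lambda I+ibkD^{-1}$, the function $W(t,\cdot)=e^{-t\Lambda}g$ solves
\begin{equation}\label{cyl}
D(W_{tt}-W_t+a\Delta_\omega W)=b\,\partial_\theta W\quad\text{on }(0,\infty)\times\Sp
\end{equation}
for $g\in H^4(\Sp)$. For small $a$ and $b$ this behaves like $DW_t+b\,\partial_\theta W=0$. Components with different diffusivities thus turn at different rates as the depth $t$ grows.

Equation \eqref{cyl} describes a medium whose conductivity decays like $e^{-t}$. Indeed, put
\[
\mathfrak b(W,\varphi)=DW_t\cdot\varphi_t+aD\nabla_\omega W:\nabla_\omega\varphi+b\,(\partial_\theta W\cdot\varphi_t-W_t\cdot\partial_\theta\varphi),
\]
and note that $DW_t+b\,\partial_\theta W=\cJ W$. If $\varphi\in H^1$ vanishes for large $t$, integration by parts gives
\begin{equation}\label{green}
\int_0^\infty\!\!\int_\Sp e^{-t}\,\mathfrak b(W,\varphi)=-\int_\Sp\cJ g\cdot\varphi(0,\cdot).
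\end{equation}

We now attach $W$ to a feed $f$, with its $A_0$ and $h$. For $j\in H^3(\Sp)$, let $\mathcal Nj$ be the function on $\Omega\setminus\overline B$ that vanishes on $\Gamma_D$ and satisfies
\[
\int_{\Omega\setminus\overline B}\sum_{i,l}(A_0)_{il}D\,\partial_l(\mathcal Nj)\cdot\partial_i\varphi=\int_\Sp j\cdot\varphi\qquad\forall\varphi\in V.
\]
By elliptic regularity, $\norm j_{3,\Sp}$ controls $\mathcal Nj$ in $H^1$, in $C^1$ near $\Sp$, and in $H^4(\Sp)$. Let $M\ge1$ be such that $\gamma=M^{-1}\norm\cJ_{H^4\to H^3}$ is small. A Neumann series then solves
\begin{equation}\label{match}
g=f+M^{-1}(\mathcal N\cJ g)|_\Sp,\qquad\norm{g-f}_{4,\Sp}\le C\gamma .
\end{equation}
For $L\ge2$, identify the shell $\frac12\le|x|\le1$ with $[0,L]\times\Sp$ by
\begin{equation}\label{twist}
x=\Big(1-\frac t{2L}\Big)\mathsf R_{-bt}\,\omega .
\end{equation}
Define $\widehat Y\in G+V$ to be $h+M^{-1}\mathcal N\cJ g$ outside $B$ and $W=e^{-t\Lambda}g$ in the shell. In the \emph{core} $|x|<\frac12$, set $\widehat Y(x)=2|x|\,\widehat Y(x/(2|x|))$. Finally, let $\chi(t)$ be a translate of a fixed smooth nonincreasing function, equal to $1$ for $t\le L-1$ and to $0$ for $t\ge L-\frac12$.

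\begin{lemma}[Cascade]\label{lem:cascade}
For $0<\mu\le1$ there is a medium, equal to $(\mu I,0)$ in the core and with $A\ge\mu I/C$, such that
\begin{equation}\label{dom}
\norm\varphi_A^2\ge\frac1C\norm{\varphi}_{1,\Omega\setminus\overline B}^2+\int_0^L\!\!\int_\Sp\chi e^{-t}\big(|\varphi_t|^2+a|\nabla_\omega\varphi|^2\big)\qquad\forall\varphi\in V,
\end{equation}
and whose state $Y$ satisfies
\begin{equation}\label{err}
\norm{Y-\widehat Y}_A\le C\Big(\mu^{1/2}\big(1+\norm{\nabla\widehat Y}_{0,B}\big)+e^{-L/2}\sup_{L-1\le t\le L}\norm{\cJ W(t)}_{0,\Sp}\Big).
\end{equation}
The constant $C$ depends only on $\Omega$, $\Gamma_D$, $B$, $A_0$, $|D|$ and $\alpha_2$.
\end{lemma}
\begin{proof}
Let $(A_1,H_1)$ be the matrix fields on $B$ that represent the form
\[
\mu\int_BD\nabla y:\nabla\varphi+\int_0^L\!\!\int_\Sp\chi e^{-t}\,\mathfrak b(y,\varphi).
\]
The same formulas define them slightly beyond $\Sp$. Take $A=\zeta_1A_1+\zeta_0MA_0$ and $H=\zeta_1H_1$. Here the cutoff $\zeta_1$ is $1$ on $B$ and $0$ for $|x|>1+\eta$, while $\zeta_0$ is $1$ outside $B$ and $0$ for $|x|<1-\eta$. Then $A\ge A_1$ in $B$ and $A\ge MA_0$ outside $B$. This gives the lower bound on $A$ and \eqref{dom}.

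We have $\mathfrak b(W,\chi\varphi)=\chi\,\mathfrak b(W,\varphi)+\chi'\cJ W\cdot\varphi$. The boundary term in \eqref{green} cancels the contribution of the exterior, so
\[
\cB(\widehat Y,\varphi)=\mu\int_BD\nabla\widehat Y:\nabla\varphi-\int_0^L\!\!\int_\Sp\chi'e^{-t}\,\cJ W\cdot\varphi+\mathfrak r(\varphi).
\]
The remainder $\mathfrak r$ comes from the layer $\big||x|-1\big|<\eta$. Let $m\ge1$ bound the coefficients and $|\nabla\widehat Y|$ near $\Sp$. Then $|\mathfrak r(\varphi)|\le Cm^2(\eta/\mu)^{1/2}\norm\varphi_A$. We choose $\eta$ to be a small multiple of $\mu^2m^{-4}L^{-1}$. Then $|\mathfrak r(\varphi)|\le\mu^{1/2}\norm\varphi_A$, and the layer contributes at most $1$ to $\norm{\widehat Y}_A^2$.

The first term is at most $C\mu^{1/2}\norm{\nabla\widehat Y}_{0,B}\norm\varphi_A$. For the second, $e^{-t}\le e^{1-L}$ on the support of $\chi'$. Also, by the monotonicity of $\chi$, the trace inequality and \eqref{dom},
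\[
\int_0^L|\chi'|\,\norm{\varphi(t)}_{0,\Sp}\,dt\le\norm{\varphi(0)}_{0,\Sp}+\int_0^L\chi\,\norm{\varphi_t}_{0,\Sp}\,dt\le Ce^{L/2}\norm\varphi_A .
\]
Taking $\varphi=\widehat Y-Y$ proves \eqref{err}.
\end{proof}

\section{The reachable set}\label{sec:reach}

Fix a feed $f$ and $b\in\R$. Let $w(t,\theta)$ be the restriction of $e^{-t\Lambda}f$, with $a=0$, to the equator of $\Sp$; if $d=2$, the equator is $\Sp$ itself. For $a=0$ the multiplier $\Lambda=\Lambda_k$ depends only on $k$. Hence
\[
w(t,\theta)=\sum_ke^{-t\Lambda_k}\hat f_k\,e^{ik\theta},
\]
where $\hat f_k$ are the Fourier coefficients of $f$ on the equator. We say that $p\in\R^2$ is \emph{captured} if, for some $t>0$, the loop $w(t,\cdot)$ passes through $p$ or has nonzero winding number about $p$.

\begin{lemma}\label{lem:capt}
Given finitely many captured points and $\delta>0$, there is a medium whose state comes within $\delta$ of each of them.
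\end{lemma}
\begin{proof}
Let $t_0$ exceed all the depths $t$ involved. Choose $a>0$ small and then $M$ large. By \eqref{crude}, \eqref{match} and dominated convergence, $W$ is then uniformly as close to $w$ as we wish on the equator for $t\le t_0$. Fix these $a$ and $M$.

Now $\Lambda=\sqrt{a\lambda}\,I+O(1)$ as $\lambda\to\infty$, and every eigenvalue of every $\Lambda$ has real part greater than $-\frac12$. So $e^{-t/2}\norm{\cJ W(t)}_{0,\Sp}\to0$ as $t\to\infty$. Choose $L$ large and then $\mu$ small in Lemma \ref{lem:cascade}. By \eqref{dom} and \eqref{err}, $Y-W$ becomes arbitrarily small in $H^1((0,t_0)\times\Sp)$. As $W$ is continuous, this settles the points through which a loop passes.

If a loop winds about $p$, then so do the loops $\theta\mapsto W(t,\mathsf R_\theta\omega)$ for $(t,\omega)$ in some open set, and they keep a positive distance from $p$. By Fubini's theorem, $Y-W$ is small in $H^1$, hence uniformly, on one of these circles. So $Y$ winds about $p$ along a circle in $B$. Since $B$ is simply connected and $Y$ is continuous, $Y$ takes the value $p$.
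\end{proof}

\begin{theorem}[Reachable states]\label{thm:reach}
Assume \textup{(N)}. The closure of $\mathcal R$ in $[L^2(\Omega)]^2$ is
\[
\{y\in[L^2(\Omega)]^2:\ y(x)\in\cK_D\text{ for a.e. }x\in\Omega\}.
\]
The states $y[u]$ with $u\in\cV$ are already dense in this set.
\end{theorem}
\begin{proof}
Lemma \ref{lem:MP} gives one inclusion. For the other, it suffices to approximate a target with finitely many values $p^1,\dots,p^l\in\cK_D$. We show that, for every $\delta>0$, one pair $(f,b)$ captures points within $\delta$ of all the $p^i$. Lemmas \ref{lem:capt} and \ref{lem:spread} then approximate the target by the state of a medium. After scaling so that $A\ge I$, Proposition \ref{prop:real} and Lemma \ref{lem:energy}(ii) conclude.

By Lemma \ref{lem:feed}, the restriction of a feed to the equator can pass arbitrarily close to any finitely many points of $\Sigma$. We denote this restriction by $f=(f_1,f_2)$. The set $\cK_D$ and the function $w$ transform naturally under linear changes of coordinates in $\R^2$, so we may put $D^{-1}$ in real Jordan form.

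Suppose first that the eigenvalues are real. For $m>0$, $b>0$ and $t=\tau/b$, the function $\exp(-t((\frac14+ibkm)^{1/2}-\frac12))$ has modulus at most $1$, and its derivative in $m$ has modulus at most $\tau|k|$. Also $t\Lambda_k\to i\tau kD^{-1}$ as $b\downarrow0$. By dominated convergence, for each $\tau>0$,
\begin{equation}\label{hyp}
w(\tau/b,\cdot)\longrightarrow\exp(-\tau D^{-1}\partial_\theta)f\quad\text{uniformly as }b\downarrow0 .
\end{equation}
Let $I_j$ be the closed convex hull of the $j$th coordinates of $\Sigma$.

\emph{Case 1: $D^{-1}=\operatorname{diag}(m_1,m_2)$ with $m_1\ne m_2$.} Then $\cK_D=I_1\times I_2$. The limit in \eqref{hyp} is $(f_1(\theta-m_1\tau),f_2(\theta-m_2\tau))$. As $\theta$ and $\tau>0$ vary, it covers the product of the ranges of $f_1$ and $f_2$. These ranges are intervals, and for a suitable feed their product comes arbitrarily close to all the $p^i$.

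\emph{Case 2: $D^{-1}(p_1,p_2)=(mp_1,\,p_1+mp_2)$.} Then $\cK_D=I_1\times\R$, and $I_1$ is not a point by (N). Choose the feed so that the range of $f_1$ is a nondegenerate interval coming close to all the $p^i_1$. By Sard's theorem, after moving the $p^i$ slightly, each $p^i_1$ is a regular value of $f_1$ inside that interval. Up to a shift in $\theta$, the limit in \eqref{hyp} is the loop $(f_1,f_2-\tau f_1')$. For large $\tau$, it crosses the vertical line through $p^i$ below $p^i$ when it moves to the right, and above $p^i$ when it moves to the left. So it winds about $p^i$, and $p^i$ is captured for small $b$.

\emph{Case 3: non-real eigenvalues.} Then $\cK_D=\R^2$. Identify $\R^2$ with $\mathbb C$ so that $D^{-1}$ is multiplication by some $m\notin\R$. The formula for $w$ then holds with complex numbers $\hat f_k$ and $\Lambda_k=(\frac14+ibkm)^{1/2}-\frac12$. By (N) we may take $f$ nonconstant.

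The functions $b\mapsto\operatorname{Re}\Lambda_k$ are real analytic. They vanish at $b=0$ and have the distinct derivatives $-k\operatorname{Im}m$ there. So we can choose $b$ such that the numbers $\operatorname{Re}\Lambda_k$ are pairwise distinct and one of them, with $\hat f_k\neq0$, is negative. They tend to $+\infty$ as $|k|\to\infty$. Let $k_0$ minimize $\operatorname{Re}\Lambda_k$ among the $k$ with $\hat f_k\ne0$. Then $k_0\neq0$, and uniformly in $\theta$,
\[
w(t,\theta)=e^{-t\Lambda_{k_0}}\big(\hat f_{k_0}e^{ik_0\theta}+o(1)\big),\qquad|e^{-t\Lambda_{k_0}}|\to\infty\qquad(t\to\infty).
\]
Hence every point of the plane is captured.
\end{proof}

\begin{corollary}[Vanishing regularization]
Assume \textup{(N)} and impose no constraint on $U$. Let $\lambda_1,\lambda_2\downarrow0$, and take solutions of \eqref{GE} whose cost \eqref{cost} exceeds the infimum by $o(1)$. Their components $y$ converge in $L^2$ to the pointwise projection $\bar y$ of $y_d$ onto $\cK_D$.
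\end{corollary}
\begin{proof}
Theorem \ref{thm:reach} gives $\limsup\norm{y-y_d}_{0,\Omega}\le\norm{\bar y-y_d}_{0,\Omega}$. Since $y$ takes its values in the convex set $\cK_D$, we have $\norm{y-\bar y}_{0,\Omega}^2\le\norm{y-y_d}_{0,\Omega}^2-\norm{\bar y-y_d}_{0,\Omega}^2$.
\end{proof}

\begin{remark}[Selecting the state]
A large control may have several states, but a linear feedback singles out the desired one. Let $(u,y,U)$ be as in Lemma \ref{lem:energy}(ii), and let $(u+v,y')$ be a solution with control $U-\kappa v$. Subtracting the equations gives $\norm{y'-y}_{1,\Omega}\le C\norm v_{L^3}$ and then
\[
\kappa\norm v_{0,\Omega}^2+\nu_1\norm{\nabla v}_{0,\Omega}^2\le C\norm v_{0,\Omega}^2+C\norm v_{0,\Omega}^{1/2}\norm{\nabla v}_{0,\Omega}^{3/2},
\]
with $C$ independent of $\kappa$. For large $\kappa$ this forces $v=0$ and $y'=y$.
\end{remark}

\section{The cost of separation}\label{sec:cost}

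In this section $D=I+\eps E$ for a fixed real matrix $E$, and $y^D$ is bounded and not constant. We write $\mathcal R_\eps$ for the reachable set. With $\cK_s$ as in \eqref{Ks}, define the rate function
\[
\mathcal I(p)=\inf\{s\ge0:\ p\in\cK_s\}\in[0,\infty].
\]

\begin{lemma}\label{lem:Ks}
The sets $\cK_s$ are compact and convex, and they are nondecreasing and continuous in $s$. Their support functions are $\varrho_s(n)=\Ex\,\varrho_0(P_s(Z)^\top n)$.

Suppose that $\cK_0=[q,q']$ and that $E$ has real eigenvalues. If $q'-q$ is an eigenvector of $E$, then $\cK_s=\cK_0$. Otherwise, for $s>0$, each boundary point of $\cK_s$ other than $q$ and $q'$ is generated by a function $\psi:\R\to\{q,q'\}$ with a single jump.
\end{lemma}
\begin{proof}
The admissible $\psi$ form a convex weak-$*$ compact set, and pointwise maximization gives $\varrho_s$. Continuity follows by dominated convergence. The matrix $P_{s+s'}(Z)$ has the law of $P_s(Z)P_{s'}(Z')$ with an independent $Z'$, and $\Ex P_{s'}(Z')=I$. So Jensen's inequality gives monotonicity.

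If $q'-q$ is an eigenvector, then $P_s(Z)$ multiplies it by a positive variable of mean one, whence $\cK_s=\cK_0$. Otherwise, for $n\ne0$, the function $z\mapsto n\cdot P_s(z)(q'-q)$ is not identically zero. It is a combination of two real exponentials, or an exponential times an affine function, so it has at most one zero. Its sign determines the $\psi$ that maximizes $n\cdot\Ex[P_s\psi]$.
\end{proof}

\subsection{A lower bound for all flows}

\begin{theorem}[Necessary dissipation]\label{thm:lower}
For all $s\ge0$ and $\rho>0$ there is $\eps_0>0$ such that, for $0<\eps<\eps_0$ and every $u\in X$, the field $y=y[u]$ satisfies
\[
\big\|\big(\dist(y,\cK_s)-\rho\big)_+\big\|_{0,\Omega}^2\le\rho\,e^{-s/\eps^2}\,\norm{\nabla y}_{0,\Omega}^2 .
\]
\end{theorem}
\begin{proof}
We test the equation with the gradient of a smoothed version of $\exp(\mathcal I/\eps^2)$.

\emph{Step 1: smoothing the sets.} Let $\delta>0$. By averaging over small rotations, we find a convex $1$-homogeneous function $\tilde\varrho_0$, smooth away from $0$, with $\varrho_0\le\tilde\varrho_0\le\varrho_0+\delta|\cdot|$. Put $\tilde\varrho_t(n)=\Ex\,\tilde\varrho_0(P_t(Z)^\top n)$, which is smooth for $t>0$ and $n\ne0$. With $t=2\sigma^2$, Gaussian integration by parts gives $\partial_\sigma\tilde\varrho_t=\sigma\nabla^2\tilde\varrho_t[E^\top n,E^\top n]$. That is,
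\[
\partial_t\tilde\varrho_t(n)=\tfrac14\nabla^2\tilde\varrho_t(n)[E^\top n,E^\top n].
\]
Let $\widehat\cK_t\supset\cK_t$ be the convex body with support function $\hat\varrho_t(n)=\tilde\varrho_t(n)+\delta e^{(1+|E|^2)t}|n|$. For $|n|=1$ we have $\nabla^2\hat\varrho_t=r\,n^\perp\otimes n^\perp$, where $r>0$ is the radius of curvature. Therefore
\[
\partial_t\hat\varrho_t>\tfrac r4\,(n\cdot En^\perp)^2\ge0 .
\]
The curves $\partial\widehat\cK_t$ are thus the level sets $\{\phi=t\}$ of a smooth function $\phi$. It satisfies $\nabla\phi=n/\partial_t\hat\varrho_t$ and $\nabla^2\phi[n^\perp,n^\perp]=|\nabla\phi|/r$, so the last inequality becomes
\begin{equation}\label{curv}
\nabla^2\phi[\xi,\xi]>\tfrac14(\nabla\phi\cdot E\xi)^2\qquad\text{for }0\ne\xi\perp\nabla\phi .
\end{equation}
Put $s_1=s+4\delta$, and fix $\delta$ so small that $\widehat\cK_{s_1}$ lies within distance $\rho$ of $\cK_s$.

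\emph{Step 2: convexity relative to $D$.} We claim that there are $\kappa_0,c_0>0$ such that, for small $\eps$ and all $\kappa\in[\kappa_0,\eps^{-2}]$,
\begin{equation}\label{Dconv}
\kappa\,(\nabla\phi\cdot\xi)(\nabla\phi\cdot D\xi)+\nabla^2\phi[\xi,D\xi]\ge c_0|\xi|^2\quad\text{on }\{\delta\le\phi\le s_1+1\}.
\end{equation}
Let $0<\vartheta<1$. By Young's inequality and $\kappa\eps^2\le1$, the left side is at least
\[
\vartheta\kappa_0(\nabla\phi\cdot\xi)^2+\Big(\nabla^2\phi[\xi,\xi]-\frac{(\nabla\phi\cdot E\xi)^2}{4(1-\vartheta)}\Big)-C\eps|\xi|^2 .
\]
By \eqref{curv} and compactness, for small $\vartheta$ the bracket is uniformly positive on unit vectors that are nearly orthogonal to $\nabla\phi$. A large $\kappa_0$ takes care of all other unit vectors. This proves \eqref{Dconv}.

\emph{Step 3: the test function.} Letting $\eps\to0$ in \eqref{Dconv} shows that $\Psi_0=(e^{\kappa_0(\phi-s_1)}-1)/\kappa_0$ has a positive definite Hessian on $\{s_1\le\phi\le s_1+1\}$. Let $\zeta$ be a cutoff equal to $1$ on $\widehat\cK_{s_1+1/2}$ and supported in $\widehat\cK_{s_1+1}$. Let $\mathsf d$ be the distance to $\widehat\cK_{s_1+1/4}$. Outside $\widehat\cK_{s_1}$, set
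\[
\Psi_\infty=\zeta\Psi_0+C_0\frac{\mathsf d^3}{1+\mathsf d}.
\]
The last quotient is convex and $C^2$. Its Hessian is bounded, and is uniformly positive outside $\widehat\cK_{s_1+1/2}$. So for large $C_0$ the Hessian of $\Psi_\infty$ is bounded and uniformly positive. Note that $\Psi_\infty$ does not depend on $\eps$.

Choose a continuous $\kappa:[0,\infty)\to[\kappa_0,\eps^{-2}]$ equal to $\eps^{-2}$ on $[0,s+3\delta]$ and to $\kappa_0$ on $[s_1,\infty)$. Let $\zeta_0$ be a fixed smooth cutoff, equal to $0$ for $t\le\delta$ and to $1$ for $t\ge2\delta$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(t)=\zeta_0(t)\exp\int_0^t\kappa$, and set
\[
\Psi=0\ \text{ on }\widehat\cK_\delta,\qquad\Psi=\Theta(\phi)\ \text{ on }\widehat\cK_{s_1}\setminus\widehat\cK_\delta,\qquad
\Psi=\Theta(s_1)+\Theta'(s_1)\Psi_\infty\ \text{ elsewhere}.
\]
This is a $C^2$ function with bounded Hessian. By \eqref{Dconv} and $\Theta'(s_1)\ge e^{(s+3\delta)/\eps^2}$, for small $\eps$,
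\[
\nabla^2\Psi[\xi,D\xi]\ge\begin{cases}
-C\eps^{-2}e^{2\delta/\eps^2}|\xi|^2&\text{on }\widehat\cK_{2\delta},\\
0&\text{on }\widehat\cK_{s_1}\setminus\widehat\cK_{2\delta},\\
C^{-1}e^{(s+3\delta)/\eps^2}|\xi|^2&\text{outside }\widehat\cK_{s_1}.
\end{cases}
\]
Since $\Sigma\subset\widehat\cK_\delta$, we have $\nabla\Psi(y)\in V$. Then \eqref{W2} and \eqref{chain} give $\int_\Omega\sum_i\nabla^2\Psi(y)[\partial_iy,D\partial_iy]=0$. Hence
\[
\int_{\{y\notin\widehat\cK_{s_1}\}}|\nabla y|^2\le C\eps^{-2}e^{-(s+\delta)/\eps^2}\norm{\nabla y}_{0,\Omega}^2 ,
\]
with $C$ independent of $\eps$ and $u$. Apply Poincar\'e's inequality to $\dist(y,\widehat\cK_{s_1})$, which vanishes on $\Gamma_D$ and dominates $(\dist(y,\cK_s)-\rho)_+$.
\end{proof}

Together with Lemma \ref{lem:energy}(i), this bounds what a control of given size can do.

\begin{corollary}\label{cor:U}
Let $s\ge0$ and $\norm{U_\eps}_{0,\Omega}^2\le Ce^{s/\eps^2}$. Then any corresponding states satisfy $\norm{\dist(y_\eps,\cK_s)}_{0,\Omega}\to0$ as $\eps\to0$.
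\end{corollary}

\subsection{Sharpness}

\begin{theorem}[Sharp cost]\label{thm:sharp}
Assume \textup{(S)}. For every $s>0$ and $y_d\in[L^2(\Omega)]^2$,
\[
\lim_{\eps\to0}\ \inf\Big\{\norm{y-y_d}_{0,\Omega}:\ y\in\mathcal R_\eps,\ \norm{\nabla y}_{0,\Omega}^2\le e^{s/\eps^2}\Big\}=\norm{\dist(y_d,\cK_s)}_{0,\Omega}.
\]
If \textup{(R)} also holds, then for each $\delta>0$ and all small $\eps$ the right side is attained up to $\delta$ by such states whose controls satisfy $\norm U_{0,\Omega}\le e^{C/\eps^2}$, with $C$ independent of $\eps$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:lower} gives the lower bound on the limit. By Lemma \ref{lem:Ks}, it remains to approximate a target with finitely many values $p^i\in\cK_{s_0}$, where $0<s_0<s$. Let $\delta>0$.

\emph{Step 1: choice of the feed.} For $\alpha\ge0$ and $c>0$, let $Q^\alpha_\tau$ be the multiplier
\[
\exp\big(-\tau(\alpha\lambda+c^2k^2)I+i\tau ckE\big)
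\]
on $L^2(\Sp)$. Then $Q^\alpha_\tau=e^{\alpha\tau\Delta_\omega}Q^0_\tau$. A Gaussian integral shows that
\begin{equation}\label{FK}
(Q^0_\tau g)(\omega)=\Ex\big[P_\tau(Z)\,g(\mathsf R_{2c\sigma Z}\,\omega)\big],\qquad\sigma=\sqrt{\tau/2}.
\end{equation}
We claim that there are $c>0$, $\alpha>0$ and a feed $f$ such that each $p^i$ is within $\delta$ of some value $(Q^\alpha_{\tau_i}f)(\omega_i)$ with $0<\tau_i\le s_0$. We first build a piecewise constant function $g$ that works with $\alpha=0$.

Let $d=3$, and take $\tau_i=s_0$. Each $p^i$ is arbitrarily close to $\Ex[P_{s_0}\psi_i]$ for a step function $\psi_i$ with finitely many values, all in $\Sigma$. Indeed, $P_{s_0}$ and the Gaussian density are nearly constant on a short interval, and the mean of a $\cK_0$-valued function over that interval is a convex combination of points of $\Sigma$. Divide $\Sp$ into bands of latitude, one for each $i$. In the $i$th band set $g=\psi_i(\theta/(2c\sigma))$ at longitude $\theta\in(-\pi,\pi)$. Let $\omega_i$ be an interior point of this band at longitude $0$. By Lemmas \ref{lem:feed} and \ref{lem:rearr}, $g$ is an $L^2(\Sp)$-limit of feeds.

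Let $d=2$, so that $\cK_0=[q,q']$ with $q,q'\in\Sigma$. If $p^i\notin\cK_0$, then $p^i\in\partial\cK_{\tau_i}$ for $\tau_i=\mathcal I(p^i)\in(0,s_0]$, by continuity and convexity. By Lemma \ref{lem:Ks}, $p^i=\Ex[P_{\tau_i}\psi_i]$, where $\psi_i$ has a single jump at some $z_i$. A point of $\cK_0$ is approximated by such an average with small $\tau_i$. Set $g=q$ for $\theta\in(-\pi,0)$ and $g=q'$ for $\theta\in(0,\pi)$. With $\sigma_i=\sqrt{\tau_i/2}$, let $\omega_i$ have the angle $-2c\sigma_iz_i$ or $\pi-2c\sigma_iz_i$, according to the direction of the jump. An orientation-preserving diffeomorphism of the circle can send most of each half-circle close to one of two prescribed points. So $g$ is again an $L^2(\Sp)$-limit of feeds, by Lemma \ref{lem:feed}.

In both dimensions, \eqref{FK} shows that $(Q^0_{\tau_i}g)(\omega_i)$ differs from $\Ex[P_{\tau_i}\psi_i]$ by a Gaussian tail that vanishes as $c\to0$. Fix a small $c$. The function $Q^0_{\tau_i}g$ is bounded, and is continuous near $\omega_i$. So we can fix $\alpha>0$ so small that $(Q^\alpha_{\tau_i}g)(\omega_i)$ is still close to $p^i$. Now $Q^\alpha_{\tau_i}$ maps $L^2(\Sp)$ continuously into $C(\Sp)$, and we may replace $g$ by a nearby feed $f$. This proves the claim. From here on, constants may depend on $c$, $\alpha$, $s_0$ and the feed, but not on $\eps$.

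\emph{Step 2: the multipliers.} In \eqref{Lam} take $a=\alpha\eps^2$ and $b=c\eps$. Put $z=\frac14+a\lambda+ibk$ and $m=(\frac14+a\lambda)^{1/2}\ge\frac12$. The matrix under the root differs from $zI$ by at most $C\eps|bk|\le C\eps|z|$. The binomial series therefore gives
\[
\Lambda=(z^{1/2}-\tfrac12)I+O(\eps^2\sqrt\lambda/m).
\]
Moreover $\operatorname{Re}z^{1/2}-\frac12\ge m-\frac12\ge a\lambda/(2m)$ and $|z^{1/2}-\frac12|\le a\lambda/m+|bk|$. Since $C\sqrt\lambda-\alpha\lambda/2$ is bounded above, we obtain
\begin{equation}\label{unif}
|e^{-t\Lambda}|\le e^{C\eps^2t},\qquad|\Lambda|+|\cJ|\le C\eps\sqrt\lambda .
\end{equation}
Next, $\Lambda-ibkI=a\lambda I+ibk(D^{-1}-I)-\Lambda^2$. Hence
\begin{equation}\label{gen}
|\Lambda-ibkI|\le C\eps^2\lambda,\qquad\eps^{-2}(\Lambda-ibkI)\longrightarrow(\alpha\lambda+c^2k^2)I-ickE
\end{equation}
for each mode as $\eps\to0$.

\emph{Step 3: the limit of the cascade.} By \eqref{unif}, we may take $M=1$ in \eqref{match}, and its solution $g_\eps$ tends to $f$ in $H^4(\Sp)$. Take $L=s_0/\eps^2$ and $\mu=e^{-L}$. Outside $B$, the function $\widehat Y$ tends to $h$ in $H^1$. In the shell, \eqref{twist} gives
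\[
\widehat Y(r\omega)=\big(e^{-2L(1-r)(\Lambda-ibkI)}g_\eps\big)(\omega),\qquad\tfrac12\le r\le1 .
\]
By \eqref{unif}, \eqref{gen} and $H^2(\Sp)\subset C(\Sp)$, the functions $\widehat Y$ are uniformly Lipschitz on $B$. In the shell they converge uniformly to $(Q^\alpha_{2s_0(1-r)}f)(\omega)$.

Let $Y_\eps$ be the state given by Lemma \ref{lem:cascade}. Estimate \eqref{err} becomes
\[
\norm{Y_\eps-\widehat Y}_A\le Ce^{-L/2}=C\mu^{1/2}.
\]
As $A\ge\mu I/C$, the states $Y_\eps$ are bounded in $H^1(\Omega)$. By \eqref{dom}, $Y_\eps-\widehat Y$ tends to $0$ outside $B$, and $\norm{(Y_\eps-\widehat Y)(t)}_{0,\Sp}\le Ce^{(t-L)/2}$ for $t\le L-1$. In the core, $Y_\eps$ is harmonic. These facts identify every weak limit. Thus $Y_\eps\to Y_0$ in $L^2(\Omega)$, where $Y_0$ equals $h$ outside $B$, equals $(Q^\alpha_{2s_0(1-r)}f)(\omega)$ in the shell, and is extended harmonically to the core. Since $W_t$ and $\nabla_\omega W$ are bounded for $t\le L$, we also have $\norm{\widehat Y}_A\le C$, and so $\norm{Y_\eps}_A\le C$.

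\emph{Step 4: conclusion.} The function $Y_0$ is continuous in $\Omega$ and, by Step 1, comes within $\delta$ of each $p^i$. Lemma \ref{lem:spread} gives a diffeomorphism $\Phi$, independent of $\eps$, with $\norm{Y_\eps\circ\Phi-y_d}_{0,\Omega}<2\delta|\Omega|^{1/2}$ for small $\eps$. The transformed medium satisfies $A'\ge e^{-L}I/C$. Multiply it by $Ce^L$ and apply Proposition \ref{prop:real}. We obtain $u\in\cV$ with
\[
\norm{y[u]-Y_\eps\circ\Phi}_{0,\Omega}\le\delta,\qquad\norm{\nabla y[u]}_{0,\Omega}^2\le Ce^{s_0/\eps^2}\le e^{s/\eps^2}
\]
for small $\eps$. By Lemma \ref{lem:energy}(ii), $y[u]\in\mathcal R_\eps$.

Finally, $L$, $e^L$ and the number $1/\eta$ in the proof of Lemma \ref{lem:cascade} are tame. So the media are tame, and they are constant outside a fixed compact set. Under (R) we can therefore choose $u$ tame, and Lemma \ref{lem:energy}(ii) gives $\norm U_{0,\Omega}\le e^{C/\eps^2}$.
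\end{proof}

\begin{remark}[The cost of a given target]\label{rem:cost}
Assume (S), and let $s_*=\esssup_\Omega\mathcal I(y_d)\in(0,\infty)$. Let $\mathcal D_{\eps,\delta}$ be the infimum of $\norm{\nabla y}_{0,\Omega}^2$ over the states within $L^2$-distance $\delta$ of $y_d$. Since $\norm{\dist(y_d,\cK_s)}_{0,\Omega}=0$ exactly when $s\ge s_*$, Theorem \ref{thm:sharp} gives
\[
\lim_{\delta\to0}\liminf_{\eps\to0}\eps^2\log\mathcal D_{\eps,\delta}=\lim_{\delta\to0}\limsup_{\eps\to0}\eps^2\log\mathcal D_{\eps,\delta}=s_* .
\]
Suppose that (R) also holds, and fix $s<s_*$ and a small $\delta$. By Corollary \ref{cor:U} and Theorem \ref{thm:sharp}, the corresponding infimum of $\norm U_{0,\Omega}$ lies between $e^{s/(2\eps^2)}$ and $e^{C/\eps^2}$ for small $\eps$. We do not know the sharp exponent in two dimensions when (S) fails.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Lewis number close to one}
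Let $D=\operatorname{diag}(1+\eps,1)$, and let $T^D=S^D$ have essential infimum $0$ and essential supremum $1$. For $\eps=0$ every flow gives $T=S$. For each $\eps>0$, Theorem \ref{thm:reach} says that every pair of $[0,1]$-valued fields can be approximated.

Condition (S) holds for $d=2$ and $d=3$, and $P_s(z)=\operatorname{diag}(e^{\sigma z-\sigma^2/2},1)$. Single jumps generate the two arcs $z\mapsto(N(z\pm\sigma),N(z))$, where $N$ is the standard normal distribution function. By Lemma \ref{lem:Ks}, $\cK_s$ is the closed region between them. Therefore
\[
\mathcal I(T,S)=2\big(N^{-1}(T)-N^{-1}(S)\big)^2,\qquad0<T,S<1 .
\]
In the sense of Remark \ref{rem:cost}, holding the fluid at $(0.6,0.4)$ costs a dissipation of about $e^{0.51/\eps^2}$. Holding it at $(0.9,0.1)$ costs about $e^{13.1/\eps^2}$.

\subsection{A weak Soret effect}
Let $E(T,S)=(0,T)$ and $S^D=0$, and let $T^D$ be as above. For each small $\eps>0$, any temperature with values in $[0,1]$ can be approximated together with any $S\in L^2(\Omega)$. Here $P_s(z)=I+\sigma zE$, and single jumps generate the arcs $z\mapsto(N(z),\pm\sigma N'(z))$. Hence
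\[
\mathcal I(T,S)=\frac{2S^2}{N'(N^{-1}(T))^2},\qquad0<T<1 .
\]

\subsection{Soret and Dufour effects in a porous cavity}
The cavity experiment of \cite{TKM} uses the unit square, with $y^D=\pm(1,1)$ on the two vertical walls and no flux through the others. Its parameters give
\[
D=\frac1{10}\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
Condition (N) holds, and $\cK_D$ is the rectangle with vertices $\pm(1,1)$ and $\pm(3,1)/\sqrt5$. Once the bounds on the control are removed, the targets that can be approximated are exactly those with values in this rectangle. In particular, steady stirring alone can keep almost the whole cavity at a temperature close to $3/\sqrt5\approx1.34$, although the hot wall has temperature $1$. No steady flow produces a higher temperature.

\end{document}
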